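# Belavin–Polyakov Inequalities and Stable Bubbles for Finite Difference Harmonic Energies on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p=2$ and a square grid, the discrete energy in the curvilinear search method of Goldfarb, Wen, and Yin is the sum of $4\tan^2(\theta/2)$ over the angles $\theta$ between neighboring values. We ask whether this energy detects the topological degree. For maps into $S^2$ with constant boundary values, we prove that it is at least $8\pi|\deg|$ whenever no angle exceeds $\pi/3$. For a general edge energy $\theta^2+\kappa\theta^4+\cdots$ and sufficiently small angles, this inequality holds if $\kappa>1/24$ and fails if $\kappa<1/24$. If $\kappa>1/24$, a rectangle carries a local minimizer of any given degree $d\ge1$ once the grid width $h$ is small. The small-angle maps of degree $d$ with least energy form, asymptotically, one symmetric bubble whose width has order $h^{1/(d+1)}$. We find the exact leading term, of order $h^{2d/(d+1)}$, of their energy above $8\pi d$.

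**Key words.** harmonic maps, finite difference, topological degree, Bogomol'nyi bound, lattice solitons, curvilinear search

**AMS subject classifications.** 58E20, 65N06, 65N12, 82B20, 90C26

## 1. Introduction.

In this paper we study which nearest-neighbor discretizations of the Dirichlet energy retain its relation to the degree. Identify $\mathbb R^2$ with $\mathbb C$, let $\mathbf n=(0,0,1)$, and let $u:\mathbb C\to S^2$ be a Lipschitz map equal to $\mathbf n$ outside a bounded set. The identity of Belavin and Polyakov [1] reads

$$\int|\nabla u|^2=8\pi\deg u+\int|\beta(u)|^2,\qquad \beta(u):=u_x+u\times u_y. \tag{1.1}$$

Hence $\int|\nabla u|^2\ge8\pi|\deg u|$. For nonzero degree the bound is approached by shrinking bubbles but is not attained. Whether a bubble survives on a grid is therefore decided by the discretization error.

We consider the energies

$$\mathcal E_f(U)=\sum_e f(\theta_e),\qquad f(\theta)=\theta^2+\kappa\theta^4+O(\theta^6), \tag{1.2}$$

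where $\theta_e$ is the angle between the values of $U$ at the ends of an edge $e$ of the square grid, and $f$ is even and real analytic near $0$. The usual five-point scheme has $f=4\sin^2(\theta/2)$ and $\kappa=-1/12$. Goldfarb, Wen, and Yin [7] introduced a different scheme, designed so that its gradient has a cross-product form. For $p=2$ it amounts to $f=4\tan^2(\theta/2)$, with $\kappa=1/6$. Does this scheme obey the Belavin–Polyakov inequality, and what does it do to a bubble?

Three lines of earlier work bear on this question. The closest is due to Ward [16, 17]. In our normalization, he proved $\mathcal E_f\ge8\pi|\deg|$ for $f=4\arcsin\tan^2(\theta/2)$ and acute angles. He also showed that no smaller $f$ allows a proof square by square, so his argument does not reach the energy of [7]. A second line concerns instability. Bubbles collapse under the five-point energy [3, 9], and Markdahl, Thunberg, and Gonçalves [10] gave a condition on $f$ that excludes nonconstant local minimizers on every connected graph. (Global minimizers of the five-point energy are studied in [5].) The idea of opposing collapse by overestimating the energy is known in lattice field theory [6] and in computer graphics [4]. A third line describes concentrating maps of degree one for continuous energies [11, 12, 13, 14].

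We show that the energy of [7] does satisfy the inequality for angles up to $\pi/3$, although it does not for all acute angles. For small angles we lower the quartic coefficient from Ward's $1/6$ to any number above $1/24$. This threshold is sharp, and it is the value at which the condition of [10] stops holding near $\theta=0$. Above it, we determine the asymptotic energy, width, position, and shape of the small-angle minimizers of each fixed degree on a rectangle. In degree one this yields a constant that Ward had observed numerically. All results concern constant boundary values and equal grid widths in the two directions.

We fix notation in section 2.1 and prove the exact inequality in section 2.2. A discrete version of (1.1) is derived in section 2.3 and used in section 2.4 to locate the threshold. Minimizers are analyzed in section 3. Two longer proofs are placed in the appendices.

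## 2. Discrete energies and the degree.

### 2.1. An equivalent form of the discrete energy.

A *grid map* is a map $U:h\mathbb Z^2\to S^2$ equal to $\mathbf n$ at all but finitely many points. We write

$$t_e=\tan\frac{\theta_e}2,\qquad \theta(U)=\max_e\theta_e,\qquad \mathcal E(U)=4\sum_et_e^2,\qquad T(U)=\sum_et_e^4 .$$

Throughout, $\Omega$ is a fixed open rectangle whose sides lie on grid lines, and $h\to0$ through widths for which this holds. A grid map is *supported in* $\Omega$ if it equals $\mathbf n$ outside $\Omega$.

On an edge with end values $V,V'$, the scheme of [7, section 2.3] takes the cross product of the mean $(V+V')/2$ with the difference quotient $(V'-V)/h$ and divides by the squared length of the mean. The result is $2j(V,V')/h$, where

$$j(V,V')=\frac{V\times V'}{1+V\cdot V'},\qquad |j(V,V')|=t_e .$$

Thus, for maps supported in $\Omega$, the objective function $E_2$ of [7, (2.16)] equals $h^{-2}\mathcal E$.

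Suppose $\theta(U)<\pi/2$. The consecutive values $V_0,\dots,V_3$ at the corners of a grid square $q$ all have positive inner product with $V_0+V_2$, so they lie in an open hemisphere. Normalizing the piecewise bilinear interpolant of $U$ therefore gives a Lipschitz map $\widehat U:\mathbb C\to S^2$. We set $\deg U=\deg\widehat U$. This is the degree of Berg and Lüscher [2], and it is locally constant in $U$. We have $4\pi\deg U=\sum_qA_q$, where $A_q$ is the signed area of the geodesic quadrilateral $V_0V_1V_2V_3$ in its hemisphere.

For $P\in S^2$, let $\Pi_P$ be the orthogonal projection onto $T_PS^2$. We identify this plane isometrically with $\mathbb C$ so that $P\times$ is multiplication by $i$. The stereographic coordinate of $V$ centered at $P$ is $\Pi_PV/(1+P\cdot V)$. For $P=\mathbf n$ the inverse map is $\sigma(w)=(2w,1-|w|^2)/(1+|w|^2)$. If two points at angle $\theta$ have coordinates $z,z'$ in the unit disc, spherical trigonometry gives

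$$\tan\frac\theta2=\frac{|z-z'|}{|1+\bar zz'|},\qquad \text{signed area of the triangle }(0,z,z')=2\arg(1+\bar zz'). \tag{2.1}$$

### 2.2. An exact Belavin–Polyakov inequality.

We estimate the quadrilateral spanned by the four neighbors of a grid point, rather than the image of a grid square. Indices $k$ are taken modulo 4.

**Lemma 2.1.** *Let $w_0,\dots,w_3\in\mathbb C$ satisfy $|w_k|^2\le1/3$. Put $s=\frac14\sum_k|w_k|^2$ and $\Theta=\sum_k\arg(1+\bar w_kw_{k+1})$. Then $|\Theta|\le4\arctan s$.*

*Proof.* 1. If $w_0=w_2$ or $w_1=w_3$, then $\Theta=0$. Otherwise, with $w^*=-1/\bar w$, the number $\Theta$ is an argument of the cross ratio

$$\frac{(1+\bar w_0w_1)(1+\bar w_2w_3)}{(1+\bar w_2w_1)(1+\bar w_0w_3)}=\frac{(w_1-w_0^*)(w_3-w_2^*)}{(w_1-w_2^*)(w_3-w_0^*)}. \tag{2.2}$$

For $k=0,1$, an automorphism of the unit disc takes $w_k,w_{k+2}$ to $\pm\rho_k$ for some $\rho_k\in(0,1)$. The hyperbolic triangle inequality gives

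$$2\operatorname{artanh}\rho_k\le\operatorname{artanh}|w_k|+\operatorname{artanh}|w_{k+2}|.$$

The function $\tanh^2$ has second derivative $2(1-\tanh^2)(1-3\tanh^2)$, so it is convex on the relevant interval. Hence $2\rho_k^2\le|w_k|^2+|w_{k+2}|^2$, and $\rho_0\rho_1\le s$.

2. In the upper half-space model of hyperbolic 3-space, let $\Sigma$ be the plane bounded by the unit circle. Automorphisms of the disc extend to isometries preserving $\Sigma$. The geodesic with ends $w_k,w_{k+2}$ is therefore at distance $\log(1/\rho_k)$ from $\Sigma$. The map $w\mapsto w^*$ extends to an isometry that exchanges the two sides of $\Sigma$. Consequently, the geodesics with ends $w_1,w_3$ and $w_0^*,w_2^*$ are at a distance $\ell\ge\log(1/(\rho_0\rho_1))$ from each other.

Move their common perpendicular to the vertical axis by a Möbius map. After a complex dilation, $(w_1,w_3,w_0^*,w_2^*)$ becomes $(\eta,-\eta,-1,1)$ with $|\eta|=e^{-\ell}\le s$. Thus (2.2) equals $(1+\eta)^2/(1-\eta)^2$. This number has an argument of absolute value at most $4\arctan|\eta|<\pi$. Since $|\Theta|\le4\arcsin(1/3)<\pi$, that argument is $\Theta$. ∎

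For a grid point $v$, let $w_k$ be the coordinate of $U_{v+hi^k}$ centered at $U_v$, and define $s_v$ and $\Theta_v$ as in the lemma. Thus $s_v$ is the mean of $t_e^2$ over the four edges at $v$.

**Theorem 2.2.** *Every grid map with $\theta(U)\le\pi/3$ satisfies*

$$\mathcal E(U)\ge8\pi|\deg U|+8\sum_v(s_v-\arctan s_v). \tag{2.3}$$

*Proof.* By (2.1), $2\Theta_v$ is the total signed area of the four triangles formed by $U_v$ and two consecutive neighbors. As $v$ varies, these triangles cover each square twice, once for each diagonal. Therefore

$$\sum_v\Theta_v=4\pi\deg U,\qquad 8\sum_vs_v=\mathcal E(U). \tag{2.4}$$

Since $\tan^2(\pi/6)=1/3$, Lemma 2.1 applies at every $v$. ∎

*Remark* 2.3. The bound $\mathcal E\ge8\pi|\deg|$ fails for some maps with $\theta(U)<\pi/2$. Let $\mathbf x(\ell,\phi)$ be the point of latitude $\ell$ and longitude $\phi$, in a system whose meridians $0$ and $\pi$ form the great circle orthogonal to $\mathbf n$. Put $\ell=\pi/4-\eta^3$ and $\phi=\pi-\eta$. For $0\le m,k\le N$ set $U_{m,k}=\mathbf x(\ell_k,m\phi_k)$, where

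$$(\ell_k,\phi_k)=(-\ell,\phi),\ (\ell,\phi),\ (\ell,-\phi),\ (-\ell,-\phi)\quad\text{for }k\equiv0,1,2,3\pmod 4 .$$

Fix $N$ and let $\eta\downarrow0$. The horizontal edges have cosine $\eta^2/4+O(\eta^3)>0$. For even $k$, the edges between rows $k$ and $k+1$ have angle $2\ell<\pi/2$, and the corresponding areas $A_q$ have a common sign and tend to $2\pi$ in absolute value. For odd $k$, these angles and areas tend to zero.

Give each point outside the block the value at the nearest point of the block, moved toward $\mathbf n$ by $\pi/6$ in the first layer and all the way in the other layers. All angles are then acute for small $\eta$. In the limit, $\mathcal E=6N^2+O(N)$, whereas $8\pi|\deg U|=2\pi N^2+O(N)$.

The remainder in (2.3) gives an energy barrier that does not depend on $h$. The curvilinear update [7, (2.20)], applied to $\mathcal E$ at the grid points of $\Omega$, is

$$U_v(\tau)=U_v-\tau\,\frac{U_v(\tau)+U_v}2\times H_v,\qquad\text{where } U_v\times H_v=\nabla_v\mathcal E(U).$$

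**Corollary 2.4.** *Let $U^0$ be supported in $\Omega$, with $\theta(U^0)\le\pi/3$ and $\mathcal E(U^0)\le8\pi|\deg U^0|+4\cdot10^{-4}$. Suppose $U^{n+1}=U^n(\tau_n)$, where $0<\tau_n\le1/60$ and $\mathcal E(U^{n+1})\le\mathcal E(U^n)$. Then all iterates and their accumulation points have the degree of $U^0$.*

*Proof.* Suppose $U^n$ satisfies the hypotheses on $U^0$. An angle of at least $\pi/4$ would give $s_v\ge(3-2\sqrt2)/4$ at two points, and hence a remainder above $4.2\cdot10^{-4}$ in (2.3). So $\theta(U^n)<\pi/4$, and $|\nabla_v\mathcal E|\le\sum_{e\ni v}4t_e(1+t_e^2)<7.8$.

The update rotates $U_v$ about $H_v$ through the angle $2\arctan(\tau|H_v|/2)$, so its speed is at most $|U_v\times H_v|$. Along the curve each $\theta_e$ therefore changes by less than $15.6/60<\pi/12$. Thus $\theta(U^{n+1})<\pi/3$ and the degree is unchanged. Induction and the local constancy of the degree finish the proof. ∎

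### 2.3. A sum-of-squares formula.

The remainder in (2.3) has order six in the angles. We now identify the true remainder, which has order four.

A *cell* $c$ is either a grid point $v$ or a grid square $q$, which we identify with its center. A cell has four edges (those at $v$, or the sides of $q$), and $t_c$ is the largest $t_e$ among them. We attach to it a base point $P_c$ and two differences:

- For $c=v$, let $P_c=U_v$, $\bar\delta_xU=\frac12(U_{v+h}-U_{v-h})$, and $\bar\delta_yU=\frac12(U_{v+ih}-U_{v-ih})$.
- For $c=q$, let $P_c$ be the normalized sum of the corner values. Let $\bar\delta_xU$ and $\bar\delta_yU$ be the means of the differences of $U$ along the two horizontal and the two vertical sides.

Define

$$b_c=\Pi_{P_c}\bar\delta_xU+P_c\times\bar\delta_yU,\qquad L_v=\Pi_{U_v}\sum_kU_{v+hi^k},\qquad R(U)=\frac12\sum_c|b_c|^2+\frac18\sum_v|L_v|^2 .$$

The vector $b_c$ approximates $h\beta(u)$, and $L_v$ approximates $h^2\Pi_u\Delta u$. Define also

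$$x_v=8s_v-2\Theta_v,\qquad x_q=2\sum_{e\subset q}t_e^2-2A_q .$$

By (2.4), both $\sum_vx_v$ and $\sum_qx_q$ equal $\mathcal E-8\pi\deg U$.

These two decompositions are linked by a discrete Bochner identity. Put $X_v=j(U_v,U_{v+h})$ and $Y_v=j(U_v,U_{v+ih})$, and let $\partial^\pm$ denote undivided forward and backward differences. Set

$$G_v^\pm=\partial_x^-X\pm\partial_y^-Y,\qquad G_q^\pm=\partial_x^+Y\pm\partial_y^+X,$$

evaluated at $v$ and at the lower left corner of $q$, respectively. Summation by parts gives $\sum\partial_x^-X\cdot\partial_y^-Y=\sum\partial_y^+X\cdot\partial_x^+Y$, that is,

$$\sum_v|G_v^-|^2+\sum_q|G_q^+|^2=\sum_v|G_v^+|^2+\sum_q|G_q^-|^2. \tag{2.5}$$

The following local expansions are proved in Appendix A.

**Lemma 2.5.** *Let $\theta(U)$ be sufficiently small. There are numbers $\varepsilon_c\ge0$ such that, with $\approx$ denoting equality up to $O(t_c(\varepsilon_c^2+t_c^4))$ with absolute constants,*

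$$x_v\approx\varepsilon_v^2\approx|b_v|^2+\tfrac12|G_v^+|^2+\tfrac12|G_v^-|^2,\qquad |G_v^+|^2\approx\tfrac14|L_v|^2,$$

$$x_q\approx\varepsilon_q^2\approx|b_q|^2+\tfrac12|G_q^+|^2,\qquad |G_q^-|^2\approx4\sum_{e\subset q}t_e^4 .$$

**Theorem 2.6.** *Let $f$ be as in (1.2), and put $\gamma=16(\kappa-\frac1{24})$. For all grid maps with $\theta(U)$ sufficiently small,*

$$\mathcal E_f(U)=8\pi\deg U+R+\gamma T+O\big(\theta(U)(R+T)\big), \tag{2.6}$$

*with constants depending only on $f$.*

*Proof.* Let $S=\sum_c\varepsilon_c^2$. We sum Lemma 2.5 over all cells and apply (2.5). Up to an error $O(\theta(U)(S+T))$, both $S$ and $2(\mathcal E-8\pi\deg U)$ equal

$$\sum_c|b_c|^2+\sum_v|G_v^+|^2+\frac12\sum_q|G_q^-|^2 ,$$

and this equals $2R+4T$ up to the same error. It follows that $S=O(R+T)$, which proves (2.6) for $\mathcal E$, where $\gamma=2$. In general $f(\theta_e)=4t_e^2+16(\kappa-\frac16)t_e^4+O(t_e^6)$, and $2+16(\kappa-\frac16)=\gamma$. ∎

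### 2.4. Test maps and the threshold $\kappa=1/24$.

The continuous counterpart of $T/h^2$ is

$$\mathcal T(u)=\frac1{16}\int\big(|u_x|^4+|u_y|^4\big).$$

For $d\ge1$ we put

$$K_d=\frac\pi3\,d^3\,\Gamma\Big(2-\frac1d\Big)\Gamma\Big(2+\frac1d\Big).$$

**Lemma 2.7.** *If $Q$ is a monic polynomial of degree $d\ge1$ and $c\ne0$, then $\mathcal T(\sigma(c/Q))\ge K_d|c|^{-2/d}$. Equality holds if and only if $Q=(z-z_0)^d$ for some $z_0$.*

*Proof.* By scaling we may take $|c|=1$. The area formula gives

$$\mathcal T=\int\frac{2|Q'|^4}{(1+|Q|^2)^4}=\int\frac{2}{(1+|w|^2)^4}\sum_{Q(z)=w}|Q'(z)|^2\,dA(w).$$

Let $w_1,\dots,w_{d-1}$ be the critical values of $Q$, with multiplicity. Factoring $Q'$ shows that $\prod_{Q(z)=w}|Q'(z)|=d^d\prod_m|w-w_m|$. By the arithmetic–geometric mean inequality, the sum is at least $d^3\prod_m|w-w_m|^{2/d}$. By Jensen's inequality, its mean over $|w|=s$ is at least

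$$d^3\prod_m\max(s,|w_m|)^{2/d}\ge d^3s^{2-2/d}.$$

Hence $\mathcal T\ge2\pi d^3\int_0^\infty y^{1-1/d}(1+y)^{-4}dy=K_d$. Equality forces all $w_m$ to vanish. Then every critical point of $Q$ is a zero, so $Q=(z-z_0)^d$. For this polynomial each step is an equality. ∎

For $a\in\Omega$, let $F_a$ be the conformal map of $\Omega$ onto the unit disc with $F_a(a)=0$ and $F_a'(a)>0$. The conformal radius is $r(a)=1/F_a'(a)$. On a bounded convex domain it has exactly one maximum point [8], which for $\Omega$ is the center by symmetry. We denote the maximum by $r_\Omega$.

**Lemma 2.8.** *Fix $d\ge1$ and $\epsilon>0$, and let $\lambda$ be a fixed positive multiple of $h^{1/(d+1)}$. For small $h$ there are grid maps of degree $d$, supported in $\Omega$, with $\theta(U)\to0$ and*

$$R\le(16\pi d+\epsilon)(\lambda/r_\Omega)^{2d},\qquad T=(K_d+o(1))\,h^2/\lambda^2 .$$

*Proof.* 1. Let $a$ be the center of $\Omega$ and $F=F_a$. Let $\eta$ be smooth on $[0,1]$, equal to $1$ near $0$ and to $0$ near $1$. Put $\omega=\eta(|F|)(r_\Omega F)^{-d}$, extended by zero. With the derivative taken away from the pole,

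$$\int|\omega_{\bar z}|^2=\frac{\pi}{2r_\Omega^{2d}}\int_0^1\eta'(s)^2s^{1-2d}\,ds .$$

For $\eta=1-s^{2d}$ the right side is $\pi d\,r_\Omega^{-2d}$. By approximation we can choose an admissible $\eta$ with $16\int|\omega_{\bar z}|^2<(16\pi d+\epsilon)r_\Omega^{-2d}$.

The map $u=\sigma(\lambda^d\omega)$ is smooth and has degree $d$. Using the chart $1/w$ where $|z-a|\le\lambda$, we find

$$|\nabla^mu|\le C_m\lambda^d(\lambda+|z-a|)^{-d-m},\qquad m\ge1. \tag{2.7}$$

Let $U$ be the restriction of $u$ to the grid. Since $h/\lambda=O(\lambda^d)$, both $\theta(U)$ and $\sup|\widehat U-u|$ tend to zero, and $\deg U=d$.

2. By Taylor's formula and (2.7),

$$\sum_c|b_c-h\beta(u)(c)|^2=O(h^4/\lambda^4),\qquad\sum_v|L_v-h^2(\Pi_u\Delta u)(v)|^2=O(h^6/\lambda^6).$$

Both errors are $o(\lambda^{2d})$. In a fixed neighborhood of $a$ the map $u$ is holomorphic, so $\beta(u)$ and $\Pi_u\Delta u$ vanish there. Elsewhere $\Pi_u\Delta u=O(\lambda^d)$, and $\lambda^{-d}|\beta(u)|\to4|\omega_{\bar z}|$ uniformly. Thus $\lambda^{-2d}R\to16\int|\omega_{\bar z}|^2$.

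Finally, $u(a+\lambda z)\to\sigma(z^{-d})$ in $C^1_{\rm loc}$. By (2.7), dominated convergence, and Lemma 2.7, $\lambda^2T/h^2\to K_d$. ∎

**Theorem 2.9.** *Let $f$ be as in (1.2), with $\kappa\ne1/24$. There is $\theta_f\in(0,\pi/3]$ with the following properties.*

(i) *If $\kappa>1/24$, every grid map with $\theta(U)\le\theta_f$ satisfies $\mathcal E_f(U)\ge8\pi|\deg U|+\frac\gamma2T(U)$.*

(ii) *If $\kappa<1/24$, then for each $d\ne0$ there are grid maps of degree $d$ with arbitrarily small $\theta(U)$ and $\mathcal E_f(U)<8\pi|d|$. Moreover, no nonconstant map with $\theta(U)\le\theta_f$ is a local minimizer of $\mathcal E_f$ among maps supported in $\Omega$.*

*Proof.* 1. A reflection of the target fixing $\mathbf n$ reverses the degree and preserves $\mathcal E_f$ and $T$. So (i) follows from (2.6). If $\gamma<0$, apply Lemma 2.8 with $\lambda$ a sufficiently small multiple of $h^{1/(|d|+1)}$. Then $R\le|\gamma|T/2$ for small $h$, and (2.6) gives the first claim of (ii).

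2. The second claim is the instability test of [10], which we repeat in our notation. Write $f(\theta)=g(\xi)$ with $\xi=\sin^2(\theta/2)$. For $y\in\mathbb R^3$ near $0$, the standard Möbius map of the ball taking $y$ to $0$ multiplies the value of $\xi$ for a pair $V,V'\in S^2$ by

$$\frac{(1-|y|^2)^2}{|V-y|^2|V'-y|^2}.$$

At $y=0$ we obtain $|\nabla_y\log\xi|^2=16(1-\xi)$ and $\Delta_y\log\xi=-16$. Therefore

$$\Delta_y\,g(\xi)=16\xi^2\big[(1-\xi)g''(\xi)-g'(\xi)\big].$$

At $\xi=0$ the bracket equals $32(\kappa-\frac1{24})<0$. If $U$ is nonconstant with small angles, its energy is thus lowered by Möbius maps arbitrarily close to the identity. A small rotation restores the boundary value without changing the energy. ∎

## 3. Local minimizers of every degree.

By (2.6), a bubble is subject to two competing costs. The term $R$ comes from cutting it off at the boundary and favors small bubbles. The term $\gamma T$ favors large ones when $\gamma>0$. To show that the maps of Lemma 2.8 balance these costs optimally, we must exclude splitting into several bubbles. The next lemma does so. Its proof is in Appendix B.

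**Lemma 3.1.** *Let $d\ge1$ and $\lambda_k\downarrow0$. Let $u_k:\mathbb C\to S^2$ be Lipschitz maps of degree $d$, equal to $\mathbf n$ outside $\Omega$, such that*

$$\|\beta(u_k)\|_{L^2}\le C\lambda_k^d,\qquad\mathcal T(u_k)\le C\lambda_k^{-2}. \tag{3.1}$$

*Choose $a_k$ with $u_k(a_k)=-\mathbf n$. Along a subsequence, $a_k\to a\in\Omega$, $\lambda_k^{-d}\beta(u_k)\rightharpoonup\beta_\infty$ in $L^2$, and $u_k(a_k+\lambda_kz)\to\sigma(c/Q(z))$ locally uniformly. Here $c\ne0$, $Q$ is a monic polynomial of degree $d$ with $Q(0)=0$, and*

$$\|\beta_\infty\|_{L^2}^2\ge16\pi d\,|c|^2\,r(a)^{-2d}. \tag{3.2}$$

We apply it to the interpolants $\widehat U$.

**Lemma 3.2.** *Let $U$ be supported in $\Omega$, with $\theta(U)$ small and $\mathcal E(U)$ bounded independently of $h$. Then*

$$\|\beta(\widehat U)\|_{L^2}^2\le C(R+T),\qquad\mathcal T(\widehat U)\le\big(1+C\theta(U)^2\big)T/h^2. \tag{3.3}$$

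*For fixed $\chi\in C_c^\infty(\mathbb C;\mathbb R^3)$, both $h\sum_v\chi(v)\cdot b_v$ and $h\sum_q\chi(q)\cdot b_q$ equal $\int\chi\cdot\beta(\widehat U)+O(h)$.*

*Proof.* 1. On a square $q$, the bilinear interpolant has length $1-O(t_q^2)$. Each of its partial derivatives interpolates linearly between the difference quotients on two parallel sides, whose lengths are at most $2t_e/h$. Convexity gives the second bound in (3.3), and also $\int|\nabla\widehat U|^2\le\mathcal E+CT$. The first bound follows from (1.1) and (2.6).

2. Put $g_e=U_{v+h}-U_v$ on the horizontal edge starting at $v$, and $g_e=U_v\times U_{v+ih}$ on the vertical one. Summing over the four edges of a cell, we have

$$b_c=\frac12\sum_eg_e+O(t_c^2),\qquad\text{and}\qquad \frac1h\int_q\beta(\widehat U)=b_q+O(t_q^2).$$

Each edge belongs to two cells of each kind. With $\chi$ evaluated at edge midpoints, all three expressions therefore equal

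$$h\sum_e\chi(e)\cdot g_e+O\Big(h\sum_ct_c^2+h^2\sum_ct_c\Big).$$

Here $\sum t_c^2=O(1)$. Only $O(h^{-2})$ cells contribute, so $\sum t_c=O(1/h)$. ∎

**Theorem 3.3.** *Let $f$ be as in (1.2) with $\kappa>1/24$, and fix $d\ge1$. Take $\theta_f$ from Theorem 2.9; for $f=4\tan^2(\theta/2)$ one may instead take $\theta_f=\pi/3$. Define $\lambda_h>0$ by*

$$\lambda_h^{2d+2}=\frac{\gamma K_d}{16\pi d^2}\,r_\Omega^{2d}\,h^2. \tag{3.4}$$

*For small $h$, the energy $\mathcal E_f$ attains its minimum over the grid maps supported in $\Omega$ with $\theta(U)\le\theta_f$ and $\deg U=d$. Any minimizers $U_h$ have the following properties as $h\to0$.*

(i) *$\theta(U_h)\to0$. In particular, for small $h$, $U_h$ is a local minimizer among all grid maps supported in $\Omega$.*

(ii) *The minimum is*

$$\mathcal E_f(U_h)=8\pi d+\big(16\pi d(d+1)+o(1)\big)\Big(\frac{\lambda_h}{r_\Omega}\Big)^{2d}. \tag{3.5}$$

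(iii) *If $\widehat U_h(a_h)=-\mathbf n$, then $a_h$ tends to the center of $\Omega$. Every sequence $h\to0$ has a subsequence along which $\widehat U_h(a_h+\lambda_hz)\to\sigma(e^{i\alpha}z^{-d})$ locally uniformly, for some $\alpha\in\mathbb R$.*

*Proof.* 1. Write $\lambda=\lambda_h$. The admissible set is compact, and by Lemma 2.8 it is nonempty for small $h$. Equation (3.4) says that

$$\gamma K_dh^2/\lambda^2=16\pi d^2(\lambda/r_\Omega)^{2d}.$$

Lemma 2.8 and (2.6) thus give the upper bound in (3.5). In particular $\mathcal E_f(U_h)\le8\pi d+o(1)$, and (i) follows from Theorem 2.9(i), or from Theorem 2.2 when $\theta_f=\pi/3$ is used for $\mathcal E$. Now (2.6) yields

$$\mathcal E_f(U_h)-8\pi d=(1+o(1))(R+\gamma T),\qquad R+T=O(\lambda^{2d}). \tag{3.6}$$

2. By (3.3), (3.4), and (3.6), the maps $\widehat U_h$ satisfy (3.1). From any sequence $h\to0$, extract a subsequence as in Lemma 3.1. Since $h=o(\lambda^d)$, Lemma 3.2 and the Cauchy–Schwarz inequality give

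$$\Big|\int\chi\cdot\beta_\infty\Big|\le\|\chi\|_{L^2}\liminf\lambda^{-d}\Big(\sum_v|b_v|^2\Big)^{1/2}$$

for every test function $\chi$. The same holds with squares in place of grid points. Hence $\liminf\lambda^{-2d}R\ge\|\beta_\infty\|_{L^2}^2$.

The rescaled maps converge weakly in $W^{1,4}_{\rm loc}$. By (3.3), lower semicontinuity, and Lemma 2.7,

$$\liminf\lambda^2T/h^2\ge\mathcal T(\sigma(c/Q))\ge K_d|c|^{-2/d}.$$

Together with (3.2), these bounds give

$$\liminf\Big(\frac{r_\Omega}\lambda\Big)^{2d}(R+\gamma T)\ge16\pi d\left[\Big(\frac{r_\Omega}{r(a)}\Big)^{2d}|c|^2+d\,|c|^{-2/d}\right]\ge16\pi d(d+1).$$

The last step uses the arithmetic–geometric mean inequality. This proves (ii). By the upper bound, all the inequalities must be equalities. Hence $r(a)=r_\Omega$, $|c|=1$, and $Q=(z-z_0)^d$. Since $Q(0)=0$, we obtain (iii). ∎

Negative degrees follow by reflection. Thus, with constant boundary data, the objective function $E_2$ of [7] has local minima at an unbounded number of energy levels as $h\to0$. Corollary 2.4 shows that, on fine grids, a monotone curvilinear search with short steps started near one of them keeps its degree.

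*Remark* 3.4. For $d=1$, formula (3.5) becomes

$$\mathcal E_f(U_h)=8\pi+\frac{16\pi}3\sqrt{24\kappa-1}\;\frac h{r_\Omega}+o(h).$$

The unit square has $r_\Omega=4\sqrt\pi/\Gamma(1/4)^2$. For $\kappa=1/6$ and an $n\times n$ grid, we get

$$\frac{\mathcal E_f(U_h)}{8\pi}=1+\frac{\Gamma(1/4)^2}{2\sqrt{3\pi}}\,\frac1n+o\Big(\frac1n\Big),\qquad\frac{\Gamma(1/4)^2}{2\sqrt{3\pi}}=2.14\ldots.$$

Ward's energy also has $\kappa=1/6$. His numerical fit for this ratio is $1+2.1/n+4/n^2$ [17, section 2].

## 4. Conclusion.

For $p=2$ and constant boundary values, the finite difference energy of [7] satisfies the Belavin–Polyakov inequality with no discretization loss when the angles are at most $\pi/3$. It belongs to the class $\kappa>1/24$, in which the discretization error stops an energy-minimizing bubble of degree $d$ at a width of order $h^{1/(d+1)}$, far above the grid width. The same mechanism produces local minimizers in degrees where the continuous infimum is not attained.

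We have not treated the borderline case $\kappa=1/24$ or nonconstant boundary data. The best angle bound for $\mathcal E\ge8\pi|\deg|$ lies in $[\pi/3,\pi/2)$ and remains to be determined.

## Appendix A. Proof of Lemma 2.5.

Fix a cell and write $t=t_c$. Let $z_0,\dots,z_3$ be the coordinates, centered at $P_c$, of the values $U_{v+hi^k}$, or of the corner values of $q$ taken counterclockwise from the lower left. Then $z_k=O(t)$, and the tangential projection of the corresponding unit vector is $2z_k+O(t^3)$. Write

$$z_k=Ai^k+Bi^{-k}+D(-1)^k+Z,\qquad\zeta_k=\bar z_kz_{k+1}.$$

Direct computation gives

$$\sum|z_k|^2=4(|A|^2+|B|^2+|D|^2+|Z|^2),\qquad\sum\operatorname{Im}\zeta_k=4(|A|^2-|B|^2),$$

$$\sum|z_{k+1}-z_k|^2=8(|A|^2+|B|^2+2|D|^2).$$

For a square, the choice of $P_q$ implies $Z=O(t^3)$. Define

$$\varepsilon_v^2=8(2|B|^2+|D|^2+|Z|^2),\qquad\varepsilon_q^2=32(|B|^2+|D|^2).$$

In both cases $\varepsilon=O(t)$ and $|B|+|D|+|Z|=O(\varepsilon+t^3)$. We use two observations.

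(a) A homogeneous polynomial of degree $m$ in the $z_k,\bar z_k$ that vanishes when $B=D=Z=0$ is $O(t^{m-1}(\varepsilon+t^3))$. For $m=4$ it is therefore $\approx0$. Note that $B=D=Z=0$ implies $\zeta_k=i|A|^2$.

(b) If $W=W_0+O(t\varepsilon+t^3)$ and $W_0=O(\varepsilon+t^2)$, then $|W|^2\approx|W_0|^2$.

1. For a grid point, expanding $\arg(1+\zeta)=\operatorname{Im}(\zeta-\zeta^2/2)+O(|\zeta|^3)$ and using (a) gives

$$x_v=\varepsilon_v^2+\operatorname{Im}\sum\zeta_k^2+O(t^6)\approx\varepsilon_v^2 .$$

Furthermore, $b_v=4B+O(t^3)$ and $L_v=8Z+O(t^3)$. Since $j$ is antisymmetric and $j(U_v,U_{v+hi^k})=iz_k$, we have $G_v^+=4iZ$ and $G_v^-=4iD$. The claims for $v$ follow from (b).

2. For a square, (2.1) gives

$$x_q=2\sum\frac{|z_{k+1}-z_k|^2}{|1+\zeta_k|^2}-4\sum\arg(1+\zeta_k).$$

Expanding and using (a), we obtain

$$x_q=\varepsilon_q^2-4\sum|z_{k+1}-z_k|^2\operatorname{Re}\zeta_k+2\operatorname{Im}\sum\zeta_k^2+O(t^6)\approx\varepsilon_q^2 .$$

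Also $b_q=-4(1+i)B+O(t^3)$.

Let $j_k$ be the value of $j$ on the side from corner $k$ to corner $k+1$. In the splitting $\mathbb R^3=T_{P_q}S^2\oplus\mathbb RP_q$,

$$j_k=\big(i(z_{k+1}-z_k),\ 2\operatorname{Im}\zeta_k\big)+O(t^3).$$

Using (a) with $m=2$, we find

$$G_q^+=-\sum(-1)^kj_k=(8iD,0)+O(t\varepsilon+t^3),\qquad G_q^-=\sum j_k=(0,8|A|^2)+O(t\varepsilon+t^3).$$

Finally, each side has $t_e=\sqrt2|A|+O(\varepsilon+t^3)$, so $4\sum_{e\subset q}t_e^4\approx64|A|^4$. The claims for $q$ follow from (b). ∎

## Appendix B. Proof of Lemma 3.1.

We represent $u_k$ as a quotient of two almost holomorphic functions, in the spirit of the similarity principle [15]. We drop the index $k$ except on $a_k$, and write $\beta=\beta(u)$ and $\rho(y)=|y-a_k|$. We may assume $a_k\to a\in\overline\Omega$ and $\lambda^{-d}\beta\rightharpoonup\beta_\infty$. Fix an open disc $\mathcal B\supset\overline\Omega$.

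1. *A lift.* Let $\mu=u\cdot(u_x\times u_y)/(4\pi)$, so that $\int\mu=d$. Since $|\beta|^2=|\nabla u|^2-8\pi\mu$ and $8\pi|\mu|\le|\nabla u|^2$, the bounds (3.1) give

$$\|\mu^-\|_{L^1}\le C\lambda^{2d},\qquad\|\mu\|_{L^2}\le C/\lambda. \tag{B.1}$$

Put $\varphi=\mu*\log|\cdot|$, a $C^1$ function with $\Delta\varphi=2\pi\mu$.

Let $\mathcal H(\psi_1,\psi_2)=\sigma(\psi_2/\psi_1)$ be the Hopf map. As $\mathbb C$ is contractible, $u=\mathcal H(s)$ for a locally Lipschitz map $s$ into the unit sphere of $\mathbb C^2$. The form $\operatorname{Im}(\bar s\cdot ds)$ has exterior derivative $2\pi\mu\,dx\wedge dy$, and so does $-\varphi_ydx+\varphi_xdy$. After multiplying $s$ by a locally Lipschitz phase, we may assume that the two forms are equal. Then $\psi=e^\varphi s$ satisfies $\bar\psi\cdot\psi_{\bar z}=0$.

The differential $d\mathcal H_\psi$ is complex linear, and it multiplies lengths in $\psi^\perp$ by $2/|\psi|$. Since $\beta=2\,d\mathcal H_\psi(\psi_{\bar z})$, we obtain

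$$\psi_{\bar z}=\Lambda(\psi)\beta,\qquad\|\Lambda(\psi)\|=|\psi|/4. \tag{B.2}$$

Here $\Lambda(\psi):\mathbb R^3\to\mathbb C^2$ is the tangential projection followed by $\frac12(d\mathcal H_\psi|_{\psi^\perp})^{-1}$. With $\Lambda(0)=0$, it is continuous in $\psi$.

The component $\psi_2$ vanishes outside $\Omega$, and $\psi_1(a_k)=0$. For $g$ holomorphic near $\overline\Omega$, the Cauchy–Pompeiu formula gives

$$g(z)\psi_2(z)=\frac1\pi\int_\Omega\frac{g(y)\,(\Lambda(\psi)\beta)_2(y)}{z-y}\,dA(y). \tag{B.3}$$

By interpolation, $\|\beta\|_{L^3}\le\|\beta\|_{L^2}^{1/3}\|\beta\|_{L^4}^{2/3}\le C\lambda^{(d-1)/3}$. Hölder's inequality then shows that, for every $z$ and fixed $M$,

$$\int_{|y-z|<M\lambda}\frac{|\beta(y)|}{|y-z|}\,dA(y)\le C_M\lambda^{d/3}. \tag{B.4}$$

2. *Size of the lift.* Let $\nu$ be the probability measure proportional to $\mu^+$. For $z\in\mathcal B$ we claim that

$$\log|\psi(z)|=\varphi(z)=d\int\log(\lambda+|z-y|)\,d\nu(y)+O(1). \tag{B.5}$$

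Indeed, the integral of $\log(1+\lambda/|z-y|)$ against $|\mu|$ is bounded. This follows from the $L^2$ bound in (B.1) on $|z-y|<\lambda$, and from $\|\mu\|_{L^1}\le C$ elsewhere. Replacing $\mu$ by $d$ times $\nu$ then causes an error $O(\lambda^{2d}|\log\lambda|)$.

Put $m=\lambda^{-d}|\psi(a_k)|$. Since $\lambda+|z-y|\le(\lambda+\rho(y))(1+\rho(z)/\lambda)$, formula (B.5) gives

$$C^{-1}\lambda^d\le|\psi|\le C\min\{1,\ m(\lambda+\rho)^d\}\quad\text{on }\mathcal B .$$

Apply (B.3) with $g=1$ and $z=a_k$. Use (B.4) where $\rho<\lambda$ and the Cauchy–Schwarz inequality elsewhere. After division by $\lambda^d$,

$$m\le Cm\lambda^{d/3}+C\Big\|\frac{\min\{1,m\rho^d\}}\rho\Big\|_{L^2(\Omega)}\le Cm\lambda^{d/3}+C\sqrt{\log(2+m)} .$$

Hence $m$ is bounded, and

$$C^{-1}\lambda^d\le|\psi|\le C(\lambda+\rho)^d\quad\text{on }\mathcal B. \tag{B.6}$$

Taking $z=a_k$ in (B.5) now gives $\int\log(1+\rho/\lambda)\,d\nu\le C$. Thus $\mu$ converges weakly to a point mass of size $d$ at $a$, and $\varphi\to d\log|z-a|$ in $L^1(\mathcal B)$.

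3. *The inner limit.* Let $\Psi(\zeta)=\lambda^{-d}\psi(a_k+\lambda\zeta)$. By (B.6), these maps are locally bounded and bounded away from zero. By (B.2) and (3.1), $\Psi_{\bar\zeta}$ is bounded in $L^4_{\rm loc}$ and tends to zero in $L^2_{\rm loc}$. The interior $W^{1,4}$ estimate for $\partial_{\bar\zeta}$ gives a subsequence converging locally uniformly to an entire map $\Psi^\infty$ without zeros. By (B.6), its components are polynomials of degree at most $d$.

We show that the second component is constant. Use (B.3) with $g=1$ and $z=a_k+\lambda\zeta$, and let $M=1+|\zeta|$. Where $|y-z|\ge M\lambda$ we have $\lambda+\rho(y)\le2|y-z|$. By (B.6), this region contributes at most $C\lambda^d$, with $C$ independent of $\zeta$. By (B.4), the rest contributes $o(\lambda^d)$ for fixed $\zeta$. So $\Psi_2^\infty$ is bounded and equals a constant $c_0$. Since $\Psi_1^\infty(0)=0$, we have $c_0\ne0$.

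For fixed $M>0$, the mean of $\log|\Psi|$ over $|\zeta|=M$ is

$$\int\log\max\{M,\rho/\lambda\}\,\mu\,dA\ \ge\ d\log M-O(\lambda^{2d}|\log\lambda|).$$

Pass to the limit and then let $M\to\infty$. We conclude that $\Psi_1^\infty=c_1Q$, where $Q$ is monic of degree $d$, $Q(0)=0$, and $|c_1|\ge1$. The rescaled maps therefore converge to $\sigma(c/Q)$, with $c=c_0/c_1$ and $0<|c|\le|c_0|$.

4. *The outer limit.* The maps $\psi$ are bounded on $\mathcal B$, and $\psi_{\bar z}\to0$ in $L^2$. They are thus bounded in $W^{1,2}(\Omega)$, and a subsequence converges almost everywhere on $\Omega$. By part 2, the limit has modulus $|y-a|^d$.

Take $z=a_k$ in (B.3) and divide by $\lambda^d$. The region $\rho<\lambda$ is negligible by (B.4) and (B.6). On its complement, $\Lambda(\psi)/(a_k-y)$ is uniformly bounded and converges almost everywhere, hence in $L^2(\Omega)$. We may therefore pass to the weak limit in $\lambda^{-d}\beta$. This gives

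$$|g(a)|\,|c_0|\le\frac1{4\pi}\,\|\beta_\infty\|_{L^2}\,\big\|g(y)(y-a)^{d-1}\big\|_{L^2(\Omega)} .$$

Let $\Omega'\supset\overline\Omega$ be a dilate of $\Omega$ about its center. Let $F$ map $\Omega'$ conformally onto the unit disc with $F(a)=0$, and put $r'=1/|F'(a)|$. Choose

$$g(y)=F'(y)\Big(\frac{F(y)}{y-a}\Big)^{d-1}.$$

Then $|g(a)|=(r')^{-d}$, and the square of the last norm is at most $\int_{|w|<1}|w|^{2d-2}dA=\pi/d$. Hence

$$\|\beta_\infty\|_{L^2}^2\ge16\pi d\,|c_0|^2(r')^{-2d}.$$

Now shrink $\Omega'$ to $\Omega$. If $a\in\partial\Omega$, Koebe's one-quarter theorem would give $r'\to0$, which is impossible. So $a\in\Omega$ and $r'\to r(a)$, and (3.2) follows from $|c|\le|c_0|$. ∎
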